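# Secure Broadcasting with Independent Secret Keys: The Capacity of Degraded Channels Is Uncomputable for Five Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends one confidential message to $J$ receivers over a discrete memoryless broadcast channel and shares an independent secret key of unrestricted rate with each of them. For two receivers, Schaefer, Khisti, and Poor found the secrecy capacity under every degradation order and asked for the extension to more receivers. We show that no computable extension exists. Suppose that all outputs form one physically degraded chain, with $w$ receivers below the eavesdropper. For every fixed $J>w\ge4$, no algorithm approximates the secrecy capacity from the transition probabilities, even to within a prescribed constant number of bits. The hard channels are linear over the binary field, with a memoryless state known at all outputs, and their alphabets grow with the instance. We also give single-letter formulas for every $J$ when $w\le1$ or $w=J$. The cases $w\in\{2,3\}$ with $w<J$ remain open.

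## I. Introduction

Information-theoretic secrecy has two classical sources. Shannon [1] obtained it from a key, and Wyner [2] from a channel that favors the intended receiver. Kang and Liu [3] determined how best to combine the two for one receiver.

With several receivers a conflict appears, since randomization by one receiver's key acts as interference at the others. Schaefer, Khisti, and Poor [4] isolated this conflict in the *broadcast channel (BC) with independent secret keys*. They solved the degraded two-receiver problem for all three positions of the eavesdropper, using one-time pads, keys as fictitious messages, or a superposition of both. Their first open question is the extension to an arbitrary number of receivers.

Earlier work suggests that degradedness should make this extension tractable. It yields single-letter capacity results for any number of receivers without secrecy [5], [6], with an external eavesdropper [7], [8], and with layered secrecy constraints [9]. Many receivers with shared keys have also been studied over a noiseless channel [10].

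Our main result, Theorem 3, shows that independent keys change the picture. For a physically degraded chain with four receivers below the eavesdropper and one above it, it is undecidable whether secrecy costs nothing or at least one bit per channel use. Hence no formula with computably bounded auxiliary alphabets gives the capacity.

Undecidability is known for network coding [11] and for matroid representation problems [12]. The closest results are the recent proofs of uncomputability for quantum capacity [13] and Gaussian network capacity [14]. We start, as [13] does, from the permutation tests of Bowen, Chapman, Lubotzky, and Vidick [15], [16], which build on MIP\* = RE [17]. Nearly saturated links are used to force near independence in [14], and they play a related role here. We know of no earlier uncomputability result for a single degraded chain.

The difficulty in a chain is that a stronger receiver sees everything a weaker one sees, so receivers seem unable to test different features of a code. We add a short, receiver-specific function of the input to a long data word, at a position chosen by the channel. Each receiver then loses rate according to the entropy of its own function. The transmitter could avoid this loss by disclosing the functions, but that would ruin the secrecy rate of the receiver above the eavesdropper. The polynomial Freiman–Ruzsa theorem [18] and an erasure test convert the resulting entropy constraints into permutations.

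Section II gives the model. Section III states the results, Section IV and the Appendix prove them, and Section V concludes.

### Notation

Logarithms are to base 2, $\mathbb F$ is the binary field, and $[x]^+=\max\{x,0\}$. The componentwise product of binary vectors is $E\cdot V$. Maps defined on letters act letter by letter on sequences. The symbol $c$ and the constants in $O(\cdot)$ may change from line to line. They are computable from the finite system under discussion and from $w$, and never depend on $n,\kappa,\epsilon$, or $\delta$.

## II. Degraded BC with Independent Secret Keys

The channel is memoryless, with finite input $X$, legitimate outputs $Y_1,\dots,Y_J$, and eavesdropper output $Z$. It is *degraded of type* $(J,w)$ if

$$X-Y_J-\cdots-Y_{w+1}-Z-Y_w-\cdots-Y_1$$

is a Markov chain. Receivers $1,\dots,w$ are called *weak* and the others *strong*. The message $M$ and the keys $K_1,\dots,K_J$ are independent and uniform on finite sets.

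**Definition 1.** A code of length $n$ consists of a stochastic encoder from $(M,K_1,\dots,K_J)$ to $X^n$ and, for each $j$, a decoder that estimates $M$ from $(Y_j^n,K_j)$.

**Definition 2.** A rate $R$ is achievable if, for some finite key rates, there are codes with $H(M)\ge nR-o(n)$, vanishing error probabilities, and $I(M;Z^n)\to0$. The secrecy capacity $C$ is the supremum of the achievable rates.

For $J=2$, the types $w=2,0,1$ are solved in [4, Theorems 3, 6, and 8].

## III. Main Results

We first record two cases in which the methods of [4] extend to any number of receivers.

### A. Strongest Eavesdropper

**Theorem 1.** *For a degraded channel of type $(J,J)$,*

$$C=\max\ \min_{1\le j\le J}I(U_j;Y_j|U_{j-1}),$$

*where $U_0$ is constant and the maximum is over Markov chains $U_1-\cdots-U_{J-1}-U_J=X$.*

*Proof:* One-time pads reduce the problem to private messages of equal rates. See Section IV-A. ∎

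### B. At Most One Weak Receiver

**Theorem 2.** *For a degraded channel of type $(J,1)$ with $J\ge2$, the capacity $C$ is the largest $R$ such that*

$$R\le I(U;Y_1),\qquad \sum_{j>w}\big[R-I(X;Y_j|Z)\big]^+\le I(X;Z|U)$$

*for some $P_{UX}$ with $|\mathcal U|\le|\mathcal X|+1$. For type $(J,0)$, the same holds with $U$ constant and the first inequality omitted.*

*Proof:* The strong receivers share the randomization of the satellite layer of a superposition code. See Section IV-B. ∎

### C. Eavesdropper in the Middle

**Theorem 3.** *Fix integers $J>w\ge4$ and $\Delta\ge1$. An algorithm converts any Turing machine into an integer $R_0$ and a degraded channel of type $(J,w)$, with rational transition probabilities, such that*

$$C=R_0\ \text{ if the machine halts},\qquad C\le R_0-\Delta\ \text{ otherwise}.$$

*Here $R_0$ is the capacity of the channel without the secrecy requirement. The input is a binary vector $X$. Every output consists of a memoryless state $\Theta$, unknown to the transmitter, and an initial segment of one vector $\mathsf H_\Theta X$, where $\mathsf H_\Theta$ is a binary matrix.*

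*Proof:* A halting machine supplies a finite system of permutations, from which we build a code. Conversely, any code of nearly the same rate yields an approximate system of permutations. See Section IV-C. ∎

**Remark 1.** The achievability proof gives $I(M;Z^n)=0$. The converse needs only $I(M;Z^n)=o(n)$ and allows keys of any size. The theorem therefore holds under perfect, strong, and weak secrecy.

**Corollary 1.** *Fix $J>w\ge4$ and consider degraded channels of type $(J,w)$ with rational transition probabilities and arbitrary finite alphabets.*

1. *No algorithm approximates $C$ to within a fixed additive constant.*
2. *Suppose an algorithm lists, for each channel, a sequence of rational upper bounds on $C$. Then, for every $\Delta$, there is a channel on which all the listed bounds are at least $C+\Delta$.*

*Proof:* An approximation with error at most $\Delta/3$ would decide halting. If the second claim failed, a bound below $R_0$ would eventually be listed exactly when the machine does not halt. This would also decide halting. ∎

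**Remark 2.** An expression of the kind in Theorems 1 and 2 can be evaluated by grid search once its auxiliary alphabets have computable size. The same holds for its $n$-letter version with computable $n$. Corollary 1 excludes all such formulas. It does not exclude characterizations without cardinality bounds, such as that of Salek and Smith [19] for the ordinary BC.

## IV. Proofs

We use three consequences of the model. For codes of rate $R$, Fano's inequality gives $nR\le I(M,K_j;Y_j^n)+o(n)$. Degradedness and secrecy then give

$$nR\le I(K_j;Y_j^n|M)+o(n),\qquad j\le w,\tag{1}$$

$$nR\le I(K_j;Z^n|M)+I(X^n;Y_j^n|Z^n)+o(n),\qquad j>w.\tag{2}$$

The keys are independent given $M$, so every finite random variable $\Omega$ satisfies

$$\sum_jI(K_j;\Omega|M)\le H(\Omega|M).\tag{3}$$

We also use Shearer's inequality [20]. Let $\mathcal E$ be a random set of coordinates of a vector $V$, independent of $(V,\Omega)$, that contains each coordinate with probability at least $p$. Then $H(V_{\mathcal E}|\Omega,\mathcal E)\ge pH(V|\Omega)$, or equivalently

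$$H(V|V_{\mathcal E},\Omega,\mathcal E)\le\frac{1-p}{p}\,H(V_{\mathcal E}|\Omega,\mathcal E).\tag{4}$$

Let $E$ consist of fair independent bits, independent of $(V,V',\Omega)$. Apply the inequality first to $V'$, conditionally on the sample of $V$, and then to $V$. This gives

$$H\big(E\cdot(V,V')\,\big|\,\Omega,E\big)\ge\tfrac14H(V|\Omega)+\tfrac12H(V'|\Omega).\tag{5}$$

### A. Proof of Theorem 1

The stated maximum is the largest symmetric rate in the private-message capacity region of the degraded BC [5], [6]. Sending $M\oplus K_j$ as the private message of receiver $j$ achieves it with perfect secrecy.

For the converse, fix $M=m$. The keys are then independent auxiliary variables for the $n$-letter channel, so independent random codebooks achieve the private rates $I(K_j;Y_j^n|M=m)/n$. The capacity region is convex and thus contains the average over $m$. Now apply (1). ∎

### B. Proof of Theorem 2

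Let $w=1$, and let $R$ and $P_{UX}$ satisfy the inequalities. Choose key rates $\rho_1=I(U;Z)+\epsilon$ and $\rho_j\ge[R-I(X;Y_j|Z)]^+$ for $j>1$, with $\sum_{j>1}\rho_j=I(X;Z|U)+\epsilon$. For messages of rate $R-3\epsilon$, draw clouds $u^n(m,k_1)$ from $P_U$ and satellites $x^n(m,k_1,\dots,k_J)$ from $P_{X|U}$.

Receiver 1 decodes the cloud. Receiver $j>1$ searches for a message that has a jointly typical satellite with the correct $k_j$. It succeeds because

$$R-3\epsilon+\sum_{i\ne j}\rho_i<I(X;Y_j).$$

For each message, the cloud randomization exceeds $I(U;Z)$ and the satellite randomization exceeds $I(X;Z|U)$. Under these conditions, the expected relative entropy of the output law from $P_Z^n$ tends to zero [21]. Hence some codebook is both reliable and strongly secret.

For the converse, put $U_i=(M,K_1,Z^{i-1})$. Degradedness gives $I(M,K_1;Y_1^n)\le\sum_iI(U_i;Y_{1,i})$. Independence of the keys gives

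$$\sum_{j>1}I(K_j;Z^n|M)\le I(X^n;Z^n|M,K_1)=\sum_iI(X_i;Z_i|U_i).$$

Also $I(X^n;Y_j^n|Z^n)\le nI(X;Y_j|Z)$ at the average input distribution. Combine these bounds with (1) and (2), and include a uniform time index in $U$. The support lemma, preserving $P_X$, $H(Y_1|U)$, and $I(X;Z|U)$, gives the cardinality bound.

For $w=0$, omit the cloud and use $\sum_jI(K_j;Z^n|M)\le nI(X;Z)$. ∎

### C. Proof of Theorem 3

#### 1) Rearrangement Systems

**Definition 3.** A *rearrangement system* consists of matrices $\alpha_r,\beta_r\in\mathbb F^{3\times\nu}$, $r=1,\dots,k$, where $\nu\ge3$ and $4$ divides $k$. A *$\delta$-solution* is a subspace $\Gamma\subseteq(\mathbb F^\nu)^n$ of dimension $3n$, for some $n\ge1$, such that for every $r$

$$\dim\alpha_r\Gamma\ge(3-\delta)n,\qquad \dim(\beta_r-P_r\alpha_r)\Gamma\le\delta n$$

for some $3n\times3n$ permutation matrix $P_r$.

In a $0$-solution, each $\alpha_r$ provides coordinates on $\Gamma$, and $\beta_r$ lists the same coordinates in another order.

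**Lemma 1.** *From a Turing machine one can compute a rearrangement system and a rational $\delta>0$ with the following property. If the machine halts, there is a $0$-solution. Otherwise there is no $\delta$-solution.*

*Proof:* See Appendix A. ∎

Fix a system. Put $h=3k$ and $\mathcal L=(\mathbb F^\nu)^k$, and call the $k$ entries of $x\in\mathcal L$ its *columns*. Define

$$\alpha x=(\alpha_rx_r)_r\in\mathbb F^h,\qquad \beta x=(\beta_rx_r)_r\in\mathbb F^h,\qquad \sigma x=(0,x_1,\dots,x_{k-1}).$$

Given $L_1,L_2\in\mathcal L$ and $E\in\mathbb F^{2h}$, write

$$L_3=L_1+L_2,\quad L_4=L_1+\sigma L_2,\quad A=(\alpha L_1,\beta L_2),\quad \Sigma=E\cdot(\alpha L_1,\beta L_1).$$

**Lemma 2.** *Let $W$ be a finite random variable, let $L_1,L_2$ be random elements of $\mathcal L^n$, and let $E$ be uniform on $\mathbb F^{2hn}$ and independent of $(W,L_1,L_2)$. Suppose that, for some $0<\epsilon\le1$,*

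$$\begin{aligned}H(A|W)&\ge(2h-\epsilon)n,\\ H(L_i|W)&\le(h+\epsilon)n,\quad i=1,\dots,4,\\ H(\Sigma|W,E)&\le(\tfrac34h+\epsilon)n.\end{aligned}\tag{6}$$

*Then the system has a $c\epsilon^{1/3}$-solution.*

*Proof:* See Appendix B. ∎

#### 2) The Channel

For an integer $\kappa\ge1$, set

$$b=\nu k+2h\kappa,\qquad q=(\kappa+1)b,\qquad R^*=2h\kappa+q.$$

Let $h_3=\frac74h$, $h_4=h$, and $h_j=0$ for all other $j\le w$. Put $g_j=R^*+h_j$. An input letter consists of

- $L_1,L_2\in\mathcal L$;
- $D=(D_1,\dots,D_\kappa)$ with $D_t\in\mathbb F^{2h}$, and $Q\in\mathbb F^q$;
- $S_j\in\mathbb F^{g_j}$ for $j=1,\dots,w$.

Set $D_0=0$. The state $\Theta=(E,T,\tau_1,\dots,\tau_w)$ has independent uniform entries, with $E\in\mathbb F^{2h}$, $T\in\{0,\dots,\kappa\}$, and $\tau_j\in\{1,\dots,g_j\}$. Define

$$B_1=(L_1,D),\qquad B_2=(L_2,D),\qquad B_3=(L_3,\Sigma),\qquad B_4=L_4,$$

and $B_j=0$ for $j>4$. Pad each $B_j$ with zeros to length $b$. Let $O_j$ be the result of adding $B_j$ to $S_j$ on the cyclic window of length $b$ that starts at $\tau_j$. The outputs are

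$$\begin{aligned}Y_j&=(\Theta,O_1,\dots,O_j),&&j\le w,\\ Z&=(Y_w,\ A+D_T),\\ Y_j&=(Z,D,Q),&&j>w.\end{aligned}$$

This channel has the linear, degraded form stated in Theorem 3. Its capacity without secrecy is that of receiver 1, namely $g_1=R^*$. In particular, $C\le R^*$.

#### 3) Proof of Achievability

Let $\Gamma$ be a $0$-solution of length $n$, and regard $n$ channel uses as one letter. Take $L_1,L_2$ uniform on $\Gamma^k$ and all other inputs uniform, all independently. Put

$$V_0=(D,Q),\qquad V_j=(S_j,L_j)\ \ (j=1,2),\qquad V_j=S_j\ \ (3\le j\le w).$$

Both $\alpha$ and $\beta$ are bijective on $\Gamma^k$, so $A$ is uniform. Thus $(O_1,\dots,O_w,A+D_T)$ is uniform given $(V_0,\Theta)$, and $Z$ is independent of $V_0$.

The vectors $L_3$ and $L_4$ lie in $\Gamma^k$, which has dimension $hn$. Each bit of $\alpha L_1$ occurs twice in $(\alpha L_1,\beta L_1)$, so $H(\Sigma|E)=\frac34hn$. For $j\le w$, it follows that

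$$I(V_0,V_j;Y_j)\ge I(V_0,V_j;O_j|\Theta)=ng_j-H(B_j|V_0,V_j,\Theta)\ge nR^*.$$

The strong receivers observe $V_0$, whose entropy is also $nR^*$.

Now code over many such letters. Assign to each message independent uniform sequences $v_0(m),v_1(m),\dots,v_w(m)$ over the vector spaces of $V_0,\dots,V_w$. For $1\le j\le w$, let $K_j$ be a uniform sequence over the space of $V_j$. Transmit

$$V_0=v_0(m),\qquad V_j=v_j(m)+K_j.$$

For every codebook and message, the sequences $V_1,\dots,V_w$ are independent and uniform. The eavesdropper's output is therefore independent of $M$.

Each weak receiver, with its key counted as an output, sees a memoryless channel from the codeword. Under the random codebook, $K_j$ is independent of $(V_0,V_j,Y_j)$, so the mutual information of this channel is at least $I(V_0,V_j;Y_j)\ge nR^*$. Random coding and a union bound over the receivers give $C=R^*$.

#### 4) Proof of the Converse

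Suppose $C>R^*-1/\kappa$. We show that (6) holds with $\epsilon=c/\kappa$. In this part, $x\lesssim y$ means $x\le y+cn/\kappa$.

We drop the superscript $n$ and condition all information quantities on the state sequence. Inequalities (1)–(3) remain valid, because the state is part of every output and is independent of the message, keys, and input.

Put $I_j=I(K_j;Y_j|M)$. Fix a code so long that $I(M;Z)\le n/\kappa$ and that (1) and (2) hold with $R=R^*-1/\kappa$ and no remainder. Then, for $l\le w$,

$$\sum_{j\le l}(ng_j-I_j)\lesssim n\sum_{j\le l}h_j.\tag{7}$$

In particular, the left side is at most $cn$.

*Step 1: Receiver $j\le w$ nearly knows $B_j$.* With $Y_0=\Theta$, the chain rule gives

$$I_j\le I(K_j;Y_{j-1}|M)+ng_j-H(O_j|M,K_j,Y_{j-1}).\tag{8}$$

Applying (3) to $Y_{j-1}$ bounds the first term on the right by $\sum_{i<j}(ng_i-I_i)$. Hence (7) gives $H(O_j|M,K_j,Y_{j-1})\le cn$.

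Outside the window, $O_j$ equals $S_j$. Each coordinate lies outside the window with probability $1-b/g_j\ge\kappa/(\kappa+1)$. The sequence $\tau_j$ is independent of the collection formed by $S_j,M,K_j,O_1,\dots,O_{j-1}$ and the other states. Thus (4) yields $H(S_j|M,K_j,Y_j)\le cn/\kappa$. Since $S_j$ and $O_j$ determine $B_j$,

$$H(B_j|M,K_j,Y_j)\lesssim0.\tag{9}$$

*Step 2: Dependence among the $B_j$ costs rate.* By (9) and the chain rule,

$$I_j+H(B_j|M,Y_j)\lesssim I(K_j;Y_j,B_j|M).\tag{10}$$

Inequality (9) also gives $H(B_j|M,K_j,Y_{j-1})\lesssim H(O_j|M,K_j,Y_{j-1})$. Inserting this in (8) yields

$$I_j+H(B_j|M,Y_{j-1})\lesssim ng_j+I(K_j;Y_{j-1},B_j|M).\tag{11}$$

Add (10) for $j<l$ to (11) for $j=l$. Bound the mutual informations on the right by (3), with $\Omega=(Y_{l-1},B_1,\dots,B_l)$, and use (7). The result is

$$\sum_{j\le l}H(B_j|M,Y_{l-1})-H(B_1,\dots,B_l|M,Y_{l-1})\lesssim n\sum_{j\le l}h_j.\tag{12}$$

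For $l=2$, this says $I(B_1;B_2|M,Y_1)\lesssim0$. Both $B_1$ and $B_2$ contain $D$, so

$$H(D|M,Y_1)\lesssim0.\tag{13}$$

*Step 3: The strong receiver forces $A$ to stay hidden.* By (3) and (7),

$$I(K_{w+1};Z|M)\le H(Z|M)-\sum_{j\le w}I_j\le2hn+\sum_{j\le w}(ng_j-I_j)\le cn.$$

Also $I(X;Y_{w+1}|Z)\le H(D|Z)+nq$. Therefore (2) gives

$$H(D|Z)\ge2h\kappa n-cn.$$

The list $(A+D_t)_{t=0}^\kappa$ determines $D$. At each letter, $Z$ contains any given entry of the list with probability $1/(\kappa+1)$. The sequence $T$ is independent of the collection formed by the list, $O_1,\dots,O_w$, and the other states. By (4),

$$H(D|Z)\le\kappa H(A+D_T|Y_w).$$

Hence $H(A+D_T|Y_w)\gtrsim2hn$. By secrecy, conditioning on $M$ lowers this entropy by at most $n/\kappa$. Using (13), we obtain

$$H(A|M,Y_w)\gtrsim2hn.\tag{14}$$

*Step 4: The third receiver.* Let $W$ consist of $M,O_1,O_2$, and all states except $E$. Then $E$ is independent of $(W,L_1,L_2)$, and conditioning on $(M,Y_2)$ means conditioning on $(W,E)$. Put

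$$\xi=I(L_1;L_2|W)+H(L_3|W)-hn.$$

Since $B_1,B_2$, and $E$ determine $B_3$, inequality (12) with $l=3$ gives

$$\xi+H(\Sigma|L_3,W,E)\lesssim\tfrac34hn.\tag{15}$$

The relation $L_3=L_1+L_2$ gives the identities

$$H(L_2|W)+I(L_1;L_3|W)=H(L_1|W)+I(L_2;L_3|W)=hn+\xi.\tag{16}$$

By (14), both $H(\alpha L_1|W)$ and $H(\beta L_2|W)$ are $\gtrsim hn$. Thus (16) implies $0\le I(L_i;L_3|W)\lesssim\xi$ for $i=1,2$. Consequently,

$$H(\alpha L_1|L_3,W)\gtrsim hn-\xi,\qquad H(\beta L_1|L_3,W)=H(\beta L_2|L_3,W)\gtrsim hn-\xi.$$

By (5),

$$H(\Sigma|L_3,W,E)\gtrsim\tfrac34(hn-\xi).\tag{17}$$

Comparing (15) and (17) shows that $\xi\lesssim0$. It follows from (16) and the definition of $\xi$ that $H(L_i|W)\lesssim hn$ for $i=1,2,3$. Moreover,

$$H(\Sigma|W,E)\le H(\Sigma|L_3,W,E)+I(L_1;L_3|W)\lesssim\tfrac34hn.$$

*Step 5: The fourth receiver.* Inequality (12) with $l=4$ implies

$$H(B_3|M,Y_3)+H(L_4|M,Y_3)\lesssim\tfrac{11}4hn.$$

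Step 4 and (14) give $I(L_1,L_2;Y_3|M,Y_2)\lesssim0$, so we may replace $Y_3$ by $Y_2$ in this bound. They also give $H(L_3|W)\ge H(L_2|L_1,W)\gtrsim hn$. Together with (17), this shows $H(B_3|W,E)\gtrsim\frac74hn$. Hence $H(L_4|W)\lesssim hn$, and all of (6) is established.

#### 5) Choice of the Parameters

Take the system and $\delta$ from Lemma 1. By the converse and Lemma 2, we can compute a $\kappa$ so large that $C>R^*-1/\kappa$ implies the existence of a $\delta$-solution. Then $C=R^*$ if the machine halts, and $C\le R^*-1/\kappa$ otherwise.

Finally, group $\kappa\Delta$ independent uses into one. This preserves the form of the channel and multiplies its capacities by $\kappa\Delta$. Theorem 3 follows with $R_0=\kappa\Delta R^*$. ∎

## V. Conclusion

For discrete memoryless degraded channels with independent keys, the position of the eavesdropper affects whether the secrecy capacity can be computed at all. There is a single-letter formula if at most one receiver is weak or if none is strong. With at least four weak receivers and one strong receiver, the capacity cannot be approximated algorithmically.

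We have not settled the case of two or three weak receivers together with a strong one. We also make no claim for alphabets of fixed size or for Gaussian channels.

## Appendix

### A. Proof of Lemma 1

We use the following result of [15, Theorems 7.3 and 7.4] and [16]. From a Turing machine one can compute a finite set of generators, a finite set $\mathcal W$ of words in the free group on them, a family $\mathcal A$ of subsets of $\mathcal W$, and a rational $\lambda>0$. In an action on a nonempty finite set, call a point *accepted* if the set of words in $\mathcal W$ that fix it belongs to $\mathcal A$. If the machine halts, some finite action has all points accepted. Otherwise, every finite action has at least a fraction $\lambda$ of its points rejected. In the language of [15], acceptance means passing all challenges of positive probability.

We also use an elementary fact:

$(\ast)$ *A matrix with at most $t$ ones in each column has at most $t\cdot\mathrm{rank}$ nonzero rows.*

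Indeed, the supports of a column basis cover all nonzero rows. Below, $\mathsf X\approx\mathsf X'$ means $\operatorname{rank}(\mathsf X-\mathsf X')=O(\delta n)$. The encoding follows the general pattern of the von Staudt constructions used in [12].

*Step 1: Matrix equations.* Introduce unknown $n\times n$ permutation matrices $\mathsf P_s,\mathsf P_{s^{-1}}$ for each generator $s$. Let $\mathsf P_\omega$ be the product corresponding to a word $\omega$. Introduce diagonal unknowns $\mathsf F_{\omega,0},\dots,\mathsf F_{\omega,3}$ for each $\omega\in\mathcal W$. Over $\mathbb F$, impose

$$\mathsf P_s\mathsf P_{s^{-1}}=I,\qquad\sum_{i=0}^3\mathsf F_{\omega,i}=I,\qquad\mathsf F_{\omega,0}(\mathsf P_\omega+I)=0,\qquad\mathsf F_{\omega,i}\mathsf P_\omega\mathsf F_{\omega,i}=0\ \ (i\ge1),$$

$$\prod_{\omega\in\mathcal V}\mathsf F_{\omega,0}\prod_{\omega\in\mathcal W\setminus\mathcal V}(I+\mathsf F_{\omega,0})=0\qquad(\mathcal V\subseteq\mathcal W,\ \mathcal V\notin\mathcal A).$$

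An action with all points accepted gives a solution. Let $\mathsf F_{\omega,0}$ mark the fixed points of $\omega$, and let the other three matrices mark a proper three-coloring of its nontrivial cycles.

Conversely, suppose that matrices of the prescribed types satisfy the equations up to $\approx$. We may replace $\mathsf P_{s^{-1}}$ by $\mathsf P_s^{-1}$ and so obtain an action. Each residual, meaning the difference of the two sides of an equation, has boundedly many ones per column. By $(\ast)$, all residuals vanish outside $O(\delta n)$ rows. At any other point, $\mathsf F_{\omega,0}$ equals one exactly when $\omega$ fixes the point, and the last equations show that the point is accepted. For a computably small $\delta$, this is impossible unless the machine halts.

*Step 2: The system.* Apply every residual to a vector $a\in\mathbb F^n$. The results can be computed by a finite sequence of gates $x=\mathsf X\ell$. Here $\mathsf X$ is an unknown, and $\ell$ is a sum of some of $a$ and the earlier gate outputs. Each result is again such a sum.

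The $\nu$ coordinates of a letter are $a,z_1,z_2$, one coordinate $x$ for each gate, and two coordinates $y_{\mathsf X,1},y_{\mathsf X,2}$ for each unknown. Given linear forms $v,y$ and $i\in\{1,2\}$, put $z=z_{3-i}$. A *test* on $(v,y)$ is one of the following pairs $(\alpha_r,\beta_r)$:

$$\begin{aligned}&\text{permutation type:}&&\alpha_r=(a,z,v),&&\beta_r=(a,z,y);\\&\text{diagonal type:}&&\alpha_r=(a,z,z+v),&&\beta_r=(a,z+y,z+y+v).\end{aligned}$$

The system consists of the following tests, some repeated so that $4$ divides $k$:

- for each unknown $\mathsf X$ and $i=1,2$, the test on $(z_i,y_{\mathsf X,i})$ of the type of $\mathsf X$;
- for each gate $x=\mathsf X\ell$ and $i=1,2$, the test on $(z_i+\ell,\ y_{\mathsf X,i}+x)$ of the type of $\mathsf X$;
- for each result $\ell$, the permutation test on $(z_1,z_1+\ell)$, with $i=1$.

Given an exact solution of the equations, let $a,z_1,z_2$ range over $\mathbb F^n$, set $y_{\mathsf X,i}=\mathsf Xz_i$, and evaluate the gates. In every test, $(a,z,v)$ is a coordinate system on the resulting subspace, and $y=\mathsf Rv$ for a matrix $\mathsf R$ of the type of the test. In the diagonal case, $\beta_r$ swaps the last two entries of $\alpha_r$ wherever $\mathsf R$ has a one. The subspace is therefore a $0$-solution.

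*Step 3: Approximate solutions.* Let $\Gamma$ be a $\delta$-solution, and regard each form as a map $\Gamma\to\mathbb F^n$. We claim that every test gives $y\approx\mathsf Rv$ with $\mathsf R$ of the type of the test. We have $\beta_r\approx P_r\alpha_r$, and $\alpha_r$ can be cancelled on the right up to $\approx$.

In a permutation test, the first two block rows of $P_r$ are $\approx$ those of the identity. By $(\ast)$, they agree with them outside $O(\delta n)$ rows. The third block row is then $\approx(0,0,\mathsf R)$ with $\mathsf R$ a permutation matrix.

In a diagonal test, the sum of the last two block rows is $\approx(0,I,I)$. By $(\ast)$, at all but $O(\delta n)$ letters these two rows select that letter's $z$ and $z+v$, in some order. Thus $z+y\approx z+\mathsf Rv$ with $\mathsf R$ diagonal. The claim follows.

Choose a basis of $\Gamma$ in which $(a,z_1,z_2)\approx I$. The first group of tests gives $y_{\mathsf X,i}\approx\mathsf X_iz_i$, with $\mathsf X_i$ of the type of $\mathsf X$. For a gate $x=\mathsf X\ell$, the second group gives

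$$x\approx(\mathsf R_i+\mathsf X_i)z_i+\mathsf R_i\ell,\qquad i=1,2.$$

Assume inductively that $\ell\approx\mathsf Ya$ for some matrix $\mathsf Y$. Comparing the coefficients of $z_1$ in the two expressions gives $\mathsf R_1\approx\mathsf X_1$. Hence $x\approx\mathsf X_1\mathsf Ya$, and the induction continues.

Each result $\ell$ is therefore $\approx$ the corresponding residual, evaluated at the matrices $\mathsf X_1$ and applied to $a$. Its own test gives $\ell\approx(\mathsf R+I)z_1$. Comparing the coefficients of $a$ shows that the residual is $\approx0$. Step 1 completes the proof. ∎

### B. Proof of Lemma 2

Here $x\lesssim y$ means $x\le y+c\epsilon n$. The Ruzsa distance between random binary vectors is

$$\mathrm d[V;V']=H(V+V')-\tfrac12H(V)-\tfrac12H(V'),$$

computed with independent copies. A subspace in this notation stands for its uniform distribution. We need two published results.

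- *Polynomial Freiman–Ruzsa* [18, Theorem 1.8]. For any $V,V'$, there is a subspace $G$ with $\mathrm d[V;G]\le6\,\mathrm d[V;V']$.
- *Entropic Balog–Szemerédi–Gowers* [22], in the form of [18, Lemma A.2]. For jointly distributed $V,V'$, the Ruzsa distance between their conditional laws given $V+V'$ has average at most $3I(V;V')+2H(V+V')-H(V)-H(V')$.

For a subspace $G$, let $\overline V$ denote the coset of $V$. Then

$$2\,\mathrm d[V;G]=H(\overline V)+\big(\dim G-H(V|\overline V)\big),\tag{18}$$

and both terms are nonnegative. For a linear map $\phi$, we have $H(\phi V)\le H(\overline V)+\dim\phi G$ and $H(\phi V)\ge H(V|\overline V)-\dim(G\cap\ker\phi)$. Hence

$$|H(\phi V)-\dim\phi G|\le2\,\mathrm d[V;G].\tag{19}$$

*Step 1: A subspace for $L_1$.* The hypotheses imply $I(L_1;L_2|W)\lesssim0$ and $H(L_i|L_{3-i},W)\gtrsim hn$ for $i=1,2$. Apply the two results above for each value of $W$. They give a subspace $G$, depending on $(W,L_3)$, whose average distance from the conditional law of $L_1$ given $(W,L_3)$ is $\lesssim0$.

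We now use the copy construction of Zhang and Yeung [23]. Draw $L_2'$ from the law of $L_2$ given $(W,L_1)$, conditionally independently of $L_3$. Then

$$I(L_3;L_1,L_2'|W)=I(L_3;L_1|W)=H(L_3|W)-H(L_2|L_1,W)\lesssim0.$$

So $((W,L_3),L_1,L_2')$ satisfies (6) with $c\epsilon$ in place of $\epsilon$. Rename this triple $(W,L_1,L_2)$ and redefine $L_3,L_4,A$ accordingly. Now $G$ is a function of $W$. By (18) and (19), $H(\overline{L_1}|W)\lesssim0$ and $\mathbb E\dim G\lesssim hn$.

*Step 2: The same subspace serves $L_2$.* Let $\mu$ be the identity or $\sigma$, and put $V=L_1+\mu L_2$. Then

$$H(\overline V|W)\ge H(\overline{\mu L_2}|W)-H(\overline{L_1}|W),$$

$$H(V|\overline V,W)\ge H(L_1|\overline{L_1},L_2,W)\gtrsim hn.$$

Since $H(V|W)\lesssim hn$, it follows that $H(\overline{\mu L_2}|W)\lesssim0$.

With $\mu$ the identity, (18) now shows that the conditional law of $L_2$ also has average distance $\lesssim0$ from $G$. With $\mu=\sigma$, apply (19) to $x\mapsto\overline{\sigma x}$ to obtain $\mathbb E[\dim(G+\sigma G)-\dim G]\lesssim0$.

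Let $\Phi(G)$ be the expected rank, over $E$, of $x\mapsto E\cdot(\alpha x,\beta x)$ on $G$. The five quantities

$$hn-\dim\alpha G,\qquad hn-\dim\beta G,\qquad\dim G-\dim\alpha G,$$

$$\dim(G+\sigma G)-\dim G,\qquad\Phi(G)-\tfrac14\dim\alpha G-\tfrac12\dim\beta G$$

are nonnegative, the last by (5). By (6), (19), and the preceding paragraph, each has expectation $\lesssim0$. Fix a realization of $G$ for which their sum is $\lesssim0$.

*Step 3: All columns carry nearly the same subspace.* Let $G_r$ consist of the $r$th columns of those elements of $G$ whose earlier columns vanish. Then

$$\sum_r\dim G_r=\dim G\lesssim3kn,\qquad\dim G_1\ge\dim\alpha_1G_1\gtrsim3n.$$

The subspace $\{x\in G:\sigma x\in G\}$ has codimension $\lesssim0$ in $G$. Hence $G_r\cap G_{r+1}$ has codimension $\lesssim0$ in $G_r$. Together these facts show that every $G_r$ can be turned into one fixed subspace $\Gamma$ of dimension $3n$ by adding and removing $O(\epsilon n)$ dimensions.

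The projection of $G$ onto its first $r$ columns has dimension $\lesssim3rn$. Its image under $(\alpha_1,\dots,\alpha_r)$ has dimension $\gtrsim3rn$. The kernel, which contains a copy of $G_r\cap\ker\alpha_r$, thus has dimension $\lesssim0$. The same holds for $\beta$, so

$$\dim\alpha_r\Gamma\gtrsim3n,\qquad\dim\beta_r\Gamma\gtrsim3n.$$

Define $\Phi_r$ like $\Phi$, using only $(\alpha_r,\beta_r)$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Therefore $\sum_r\Phi_r(G_r)\le\Phi(G)\lesssim\frac94kn$. By (5), every $\Phi_r(\Gamma)$ is $\gtrsim\frac94n$, and so every $\Phi_r(\Gamma)$ is also $\lesssim\frac94n$.

Apply Lemma 3 below to the $3n$ coordinate functionals of $\alpha_r$ and those of $\beta_r$ on $\Gamma$. It shows that $\Gamma$ is a $c\epsilon^{1/3}$-solution. ∎

### C. An Erasure Test for Permutations

**Lemma 3.** *Let $\delta>0$. Let $u_1,\dots,u_m$ and $v_1,\dots,v_m$ be families in a binary vector space, each of rank at least $(1-\delta)m$. Keep each of the $2m$ vectors independently with probability $1/2$. If the expected rank of the kept vectors is at most $(\frac34+\delta)m$, then some permutation $\pi$ satisfies*

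$$\operatorname{rank}\{v_i-u_{\pi(i)}:1\le i\le m\}\le20\,\delta^{1/3}m.$$

The proof conditions on a small random sample, in the spirit of the pinning argument of [24].

*Proof:* We may assume $\delta\le1$. Suppose first that each family is linearly independent. Keep each $u_i$ with probability $p$ and each $v_i$ with probability $p'$, and let $N$ be the span of the kept vectors. Put

$$\gamma(p,p')=\mathbb E\dim N-m(p+p'-pp').$$

This function vanishes when $pp'=0$ and is nonnegative when $p=1$. By submodularity of rank, it is concave in each variable. Hence it is nonnegative everywhere. A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$, so

$$\gamma\le4\gamma(\tfrac12,\tfrac12)\le4\delta m.$$

Let $\eta=\delta^{1/3}$. For $|\theta|\le\eta$, take $p=1-e^{-\eta-\theta}$ and $p'=1-e^{-\eta+\theta}$, and write $\varphi(\theta)=\gamma(p,p')$. Along this curve, $p+p'-pp'$ is constant.

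For a nonzero coset $\mathcal C$ of $N$, let $\chi_{\mathcal C}$ be the number of $u_i$ in $\mathcal C$ minus the number of $v_i$ in $\mathcal C$. Adjoining a vector of $\mathcal C$ changes $N$ to $N\cup\mathcal C$. Differentiating the product measure therefore gives, for any function $f$ of the span,

$$\frac{d}{d\theta}\mathbb Ef(N)=\mathbb E\sum_{\mathcal C}\chi_{\mathcal C}\big[f(N\cup\mathcal C)-f(N)\big].$$

With $f=\dim$, this gives $\varphi'=\mathbb E\sum_{\mathcal C}\chi_{\mathcal C}$. Passing from $N$ to $N\cup\mathcal C$ changes that sum by $-\chi_{\mathcal C}$. A second application gives

$$-\varphi''(\theta)=\mathbb E\sum_{\mathcal C}\chi_{\mathcal C}^2.$$

Since $\varphi(\pm\eta)=0$, some $\theta$ satisfies $-\varphi''(\theta)=2\varphi(0)/\eta^2\le8\eta m$. Also $\mathbb E\dim N\le(p+p')m\le2\eta m$. Thus some realization has

$$2\dim N+\sum_{\mathcal C}\chi_{\mathcal C}^2\le12\eta m.$$

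Match as many $v_i$ to $u_j$ as possible within each nonzero coset, and extend the matching to a permutation $\pi$. By independence, at most $\dim N$ of the $v_i$ lie in $N$. So at most $\dim N+\sum_{\mathcal C}|\chi_{\mathcal C}|$ of them were unmatched. All matched differences lie in $N$, and the $\chi_{\mathcal C}$ are integers. The differences therefore have rank at most $12\eta m$.

In general, enlarge the space and add new independent vectors to at most $\delta m$ members of each family, so that each family becomes independent. Every rank under consideration changes by at most $2\delta m$. The preceding argument, with $3\delta$ in place of $\delta$, gives the bound $(12(3\delta)^{1/3}+2\delta)m\le20\,\delta^{1/3}m$. ∎
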